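# A short proof of the regularization property of the range-relaxed iterated Tikhonov method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machado, Margotti and Leitão studied a *nonstationary iterated Tikhonov* (nIT) method with uniformly convex penalty for linear ill-posed equations in Banach spaces, in which each Lagrange multiplier is chosen so that the new residual falls in a prescribed range. Their main theorem states that the iterates selected by the discrepancy principle converge strongly to the minimal-distance solution as the noise level tends to zero. We give a short, self-contained proof. It uses the three points identity twice and a discrete Gronwall argument once, and it never compares noisy iterates with noise-free ones. The same estimate gives convergence for exact data. The proof needs neither reflexivity of the spaces nor smoothness of the data space, and the lower end of the range may be the noise level itself.

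## 1. Introduction

This article is concerned with the convergence theory of *nonstationary iterated Tikhonov* (nIT) methods whose Lagrange multipliers are chosen *a posteriori*. Our contribution is a direct proof of the regularization theorem of Machado, Margotti and Leitão [1, Theorem 4.9].

The *inverse problem* is to solve
$$Ax=y,\tag{1}$$
where $A:X\to Y$ is a bounded linear operator between real Banach spaces. In place of $y$ we are given data $y^\delta$ and a noise level $\delta$ such that
$$\|y^\delta-y\|\le\delta .\tag{2}$$

For multipliers fixed in advance, the nIT method was analysed in [2] for Hilbert spaces and in [3,4] for Banach spaces. The range-relaxed choice, which accepts any multiplier whose residual lies in a given interval, was introduced in [5] for Hilbert spaces and extended to Banach spaces in [1].

The proofs in [1,4] follow the three-stage scheme familiar from [6]: convergence for exact data, stability of each iterate under perturbation of the data, and a combination of the two. In [1] this scheme is laborious, because an iterate does not determine the next one. A noise-free sequence has to be built from the noisy ones, using weak compactness, the Kadec property, continuity of the duality mapping and nested subsequences. We know of no other earlier proof of the theorem.

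When $Y$ is a Hilbert space, direct estimates are known for related methods. Frick, Lorenz and Resmerita [7] treat the augmented Lagrangian method with preassigned bounded step sizes, and Jin [8] treats stochastic mirror descent. Both works control the squared distance from a dual variable to a comparison element by means of the inner product of $Y$. That tool is not available in the setting of [1].

### 1.1. Main results: presentation and interpretation

Suppose that the penalty $f$ is lower semi-continuous and uniformly convex, and that (1) has a solution in its domain. Let $x^\dagger$ be the solution closest to the initial guess in the Bregman distance. We prove that for each $\varepsilon>0$ there is a constant $K_\varepsilon$ such that every iterate, up to and including the one selected by the discrepancy principle, satisfies
$$D_{\xi_n^\delta}f(x^\dagger,x_n^\delta)\le 2\varepsilon+K_\varepsilon\|Ax_n^\delta-y\|\tag{3}$$
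(Proposition 4.2). The constant is independent of $n$, $\delta$, $y^\delta$ and the multipliers. Convergence for exact data (Theorem 4.3) and the regularization property (Theorem 4.4) follow at once.

The idea is as follows. Up to $\varepsilon$, the error is at most the residual times a constant plus the total length of the earlier dual steps. While the error exceeds $2\varepsilon$, any increase in the logarithm of this factor costs a proportional decrease of the error. Since the initial error is finite, the factor stays bounded.

The ingredients have precedents.

- Monotonicity of the Bregman error is standard; see [4] and [1, Proposition 4.3].
- Lemma 4.1 is the classical convergence of the penalty method. In regularization theory, such statements are known as approximate variational inequalities [9,10].
- The use of an $\varepsilon$-approximate source condition in place of a stability theorem appears, in dual form, in [7]. Our inequality (18) is a primal relative of [8, (3.10)]. An exponential of the Bregman error is also used in [8], to absorb nonlinear terms.
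- Weighing the decrease of an error against the growth of a sum of coefficients is the device of DeVore and Temlyakov [11] for the pure greedy algorithm.

What we add is their combination into the uniform estimate (3), for an arbitrary Banach data space. No result of these works, or of [1], is assumed in our proofs.

### 1.2. Outline of the article

Section 2 collects the convex analysis we need, and Section 3 describes the method. Section 4 contains the proof, and Section 5 some closing comments. The stability theorem of [1] is no longer needed for regularization; since it has independent interest, we give a short proof of it in the Appendix.

## 2. Background material

Let $f:X\to(-\infty,\infty]$ be proper and lower semi-continuous (l.s.c.). Suppose also that $f$ is *uniformly convex*, that is,
$$f(tx+(1-t)z)+t(1-t)\varphi(\|x-z\|)\le tf(x)+(1-t)f(z)\tag{4}$$
for all $x,z\in X$ and $t\in(0,1)$, where $\varphi$ is continuous and strictly increasing with $\varphi(0)=0$. In particular, $\varphi(s_j)\to0$ implies $s_j\to0$.

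Let $F\ge0$ be the sum of $f$ and a continuous convex function $X\to\mathbb R$. Then $F$ also satisfies (4), and $t=1/2$ gives
$$\tfrac12\varphi(\|x-z\|)\le F(x)+F(z)-2\inf F.\tag{5}$$
Thus minimizing sequences are Cauchy, and $F$ has exactly one minimizer.

For a subgradient $\xi\in\partial f(x)$, the *Bregman distance* is
$$D_\xi f(z,x):=f(z)-f(x)-\langle\xi,z-x\rangle .$$
Bound the first term in (4) from below by $f(x)+(1-t)\langle\xi,z-x\rangle$, divide by $1-t$, and let $t\to1$. This yields
$$\varphi(\|z-x\|)\le D_\xi f(z,x).\tag{6}$$
Expanding the definitions gives the *three points identity*
$$D_\xi f(u,x)-D_\zeta f(u,z)=D_\xi f(z,x)+\langle\xi-\zeta,z-u\rangle\tag{7}$$
for $\xi\in\partial f(x)$, $\zeta\in\partial f(z)$ and $f(u)<\infty$.

We also use two textbook facts. First, for $r>1$ the subdifferential of $r^{-1}\|\cdot\|^r$ on $Y$ is the *duality mapping* [12]
$$J_r(w)=\{v\in Y^*:\ \langle v,w\rangle=\|v\|\,\|w\|,\ \ \|v\|=\|w\|^{r-1}\}.$$
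Second, if $g:X\to(-\infty,\infty]$ is proper, convex and l.s.c., and $h:Y\to\mathbb R$ is convex and continuous, then [13, Chapter I, Section 5]
$$\partial(g+h\circ A)(x)=\partial g(x)+A^*\partial h(Ax).\tag{8}$$

## 3. The nIT method

Throughout the article we assume:

**(A.1)** Equation (1) has a solution at which $f$ is finite.

**(A.2)** $f$ is l.s.c. and uniformly convex.

Both hold in the setting of [1], where the finiteness in (A.1) is implicit in the definition of the minimal-distance solution [1, (17)]. We fix $r>1$, $\tau>1$, $x_0\in X$ and $\xi_0\in\partial f(x_0)$. The superscript $\delta$ on iterates is omitted when only one noise level is involved, and we write
$$\rho_k:=\|Ax_k-y^\delta\|.$$

One step of the method, with multiplier $\lambda_k\ge0$, is
$$x_k:=\arg\min_{x\in X}\ \frac{\lambda_k}{r}\|Ax-y^\delta\|^r+D_{\xi_{k-1}}f(x,x_{k-1}).\tag{9}$$
The minimizer exists and is unique by (5). By (8), there is $v_k\in Y^*$ such that
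$$v_k\in\lambda_kJ_r(Ax_k-y^\delta),\qquad \xi_k:=\xi_{k-1}-A^*v_k\in\partial f(x_k).\tag{10}$$
If $Y$ is smooth, $J_r$ is single-valued and this is the update of [1]. Otherwise any such $v_k$ may be used.

> **Algorithm 1.** Fix $\eta\in(0,1)$. For $k=1,2,\dots$, as long as $\rho_{k-1}>\tau\delta$, perform the step (9), (10) with a multiplier for which
> $$0\le\rho_k-\delta\le\eta\,(\rho_{k-1}-\delta).\tag{11}$$

The algorithm stops at the first index $k(\delta)\ge0$ with $\rho_{k(\delta)}\le\tau\delta$. For $\delta>0$ this index is finite, because (11) gives $\rho_k-\delta\le\eta^k(\rho_0-\delta)$.

**Remark 3.1 (Relation to [1]).** Up to the naming of $\eta$, Algorithm 1 of [1] is the algorithm above with a strict first inequality in (11). The regularization theorem [1, Theorem 4.9] is stated for the narrower range
$$\eta_0(\rho_{k-1}-\delta)\le\rho_k-\delta\le\eta_1(\rho_{k-1}-\delta),\qquad 0<\eta_0\le\eta_1<1,\tag{12}$$
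with $X$, $Y$ reflexive and $Y$ locally uniformly smooth. Since (12) implies (11) with $\eta=\eta_1$, every sequence covered by that theorem is a run of Algorithm 1. As in that theorem, we regard the runs as given. The existence of admissible multipliers is a separate matter, treated in [1, Section 3] under the assumptions made there.

## 4. Convergence analysis

Put $g:=D_{\xi_0}f(\cdot,x_0)\ge0$. The first lemma constructs the limit $x^\dagger$ and does not involve the iteration.

**Lemma 4.1.** *There is a unique minimizer $x^\dagger$ of $g$ among the solutions of (1), and $g(x^\dagger)<\infty$. For every $\varepsilon>0$ there is $M_\varepsilon>0$ such that*
$$g(x^\dagger)-g(x)\le\varepsilon+M_\varepsilon\|Ax-y\|\qquad\text{for all }x\in X.\tag{13}$$

**Proof.** For $m=1,2,\dots$, let $z_m$ minimize $F_m(x):=g(x)+m\|Ax-y\|$, and put $a_m:=F_m(z_m)$. The sequence $(a_m)$ is nondecreasing, and $a_m\le g(x)$ for every solution $x$ of (1). By (A.1), it has a finite limit $a$.

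For $l\ge m$ we have $F_m(z_l)\le a_l$, so (5) gives $\frac12\varphi(\|z_l-z_m\|)\le a_l-a_m$. Hence $(z_m)$ converges to some $x^\dagger$. From $m\|Az_m-y\|\le a$ and $g(z_m)\le a$ we obtain $Ax^\dagger=y$ and $g(x^\dagger)\le a$. So $x^\dagger$ minimizes $g$ among the solutions, and it is unique by strict convexity. Finally, (13) holds with $M_\varepsilon=m$ as soon as $a_m\ge a-\varepsilon$. ∎

We now prove the estimate (3). Set
$$c:=\frac{\tau-1}{\tau+1},\qquad K_\varepsilon:=M_\varepsilon\exp\Big(\frac{g(x^\dagger)}{c\,\varepsilon}\Big).$$

**Proposition 4.2.** *Let $\delta\ge0$ and $y^\delta$ satisfy (2). Let $(x_k,\xi_k)_{0\le k\le n}$ be generated by (9), (10) with any multipliers $\lambda_k\ge0$ such that*
$$\rho_k\ge\tau\delta\quad\text{for }1\le k<n,\qquad \rho_n\ge\delta\quad\text{if }n\ge1.\tag{14}$$
*Then, for every $\varepsilon>0$,*
$$D_{\xi_n}f(x^\dagger,x_n)\le2\varepsilon+K_\varepsilon\|Ax_n-y\|.$$

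**Proof.** Write $d_k:=D_{\xi_k}f(x^\dagger,x_k)$ and $e_k:=\|Ax_k-y\|$, so that $d_0=g(x^\dagger)$. Since $\langle v_k,Ax_k-y^\delta\rangle=\|v_k\|\rho_k$, (2) and (14) give
$$\langle v_k,Ax_k-y\rangle\ge\|v_k\|(\rho_k-\delta)\ge0,\qquad 1\le k\le n.\tag{15}$$
By (10), the three points identity (7) reads
$$d_l-d_k=D_{\xi_l}f(x_k,x_l)+\sum_{i=l+1}^{k}\langle v_i,Ax_k-y\rangle,\qquad 0\le l\le k\le n.\tag{16}$$

First take $l=k-1$. By (15), $d_{k-1}-d_k\ge\|v_k\|(\rho_k-\delta)\ge0$. For $1\le k<n$, the inequality $\rho_k\ge\tau\delta$ gives $\rho_k-\delta\ge c(\rho_k+\delta)\ge c\,e_k$. Therefore
$$d_0\ge d_1\ge\dots\ge d_n\qquad\text{and}\qquad\sum_{1\le k<n}\|v_k\|\,e_k\le\frac{d_0}{c}.\tag{17}$$

Next take $l=0$, which gives $d_k=g(x^\dagger)-g(x_k)-\sum_{i=1}^k\langle v_i,Ax_k-y\rangle$. By (15), dropping the term $i=k$ can only increase the right-hand side. Hence (13) yields
$$d_k\le\varepsilon+S_ke_k,\qquad\text{where }S_k:=M_\varepsilon+\sum_{1\le i<k}\|v_i\|,\qquad 0\le k\le n.\tag{18}$$

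If $d_n\le2\varepsilon$, there is nothing to prove. Otherwise $d_k>2\varepsilon$ for all $k\le n$ by (17), and (18) gives $1\le S_ke_k/\varepsilon$. Thus, for $1\le k<n$,
$$S_{k+1}=S_k+\|v_k\|\le S_k\Big(1+\frac{\|v_k\|e_k}{\varepsilon}\Big)\le S_k\exp\Big(\frac{\|v_k\|e_k}{\varepsilon}\Big).$$
Since $S_0=S_1=M_\varepsilon$, these inequalities and (17) give $S_n\le K_\varepsilon$. The claim follows from (18) with $k=n$. ∎

Every run of Algorithm 1 satisfies (14) for each finite $n\le k(\delta)$. The first condition comes from the stopping rule and the second from (11). Both convergence theorems are now immediate.

**Theorem 4.3 (Exact data).** *Assume (A.1) and (A.2), and let $\delta=0$. Then every run of Algorithm 1 either stops at $x^\dagger$ or converges strongly to $x^\dagger$.*

**Proof.** By (6) and Proposition 4.2, $\varphi(\|x_n-x^\dagger\|)\le2\varepsilon+K_\varepsilon\rho_n$ for every $\varepsilon>0$. If the run stops at $n$, then $\rho_n=0$. Otherwise $\rho_n\le\eta^n\rho_0\to0$. In both cases the claim follows because $\varepsilon$ is arbitrary. ∎

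**Theorem 4.4 (Regularization).** *Assume (A.1) and (A.2). Let $0<\delta_j\to0$ and $\|y^{\delta_j}-y\|\le\delta_j$. For each $j$, let $(x_k^{\delta_j},\xi_k^{\delta_j})_{0\le k\le k(\delta_j)}$ be any run of Algorithm 1 with data $y^{\delta_j}$. Then*
$$\lim_{j\to\infty}\big\|x_{k(\delta_j)}^{\delta_j}-x^\dagger\big\|=0\qquad\text{and}\qquad\lim_{j\to\infty}D_{\xi_{k(\delta_j)}^{\delta_j}}f\big(x^\dagger,x_{k(\delta_j)}^{\delta_j}\big)=0.$$

**Proof.** The stopping rule and (2) give $\|Ax_{k(\delta_j)}^{\delta_j}-y\|\le(\tau+1)\delta_j$. By (6) and Proposition 4.2,
$$\varphi\big(\|x_{k(\delta_j)}^{\delta_j}-x^\dagger\|\big)\le D_{\xi_{k(\delta_j)}^{\delta_j}}f\big(x^\dagger,x_{k(\delta_j)}^{\delta_j}\big)\le2\varepsilon+K_\varepsilon(\tau+1)\delta_j .$$
Let $j\to\infty$ and then $\varepsilon\to0$. ∎

By Remark 3.1, Theorems 4.3 and 4.4 contain Theorems 4.6 and 4.9 of [1], respectively.

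**Remark 4.5 (The lower bound on the last residual).** The condition $\rho_n\ge\delta$ in (14) cannot be replaced by $\rho_n\ge\theta\delta$ with a fixed $\theta<1$. Take $X=Y=\ell^2$ with standard basis $(b_j)$, $f=\frac12\|\cdot\|^2$, $r=2$, $x_0=0$, $Ab_j=b_j/j$ and $y=x^\dagger=b_1$. Fix $s>0$ with $1/(1+s)>\theta$. For $j\ge2$, put $\delta=1/j$, $y^\delta=b_1+b_j/j$ and $\lambda_1=sj^2$. Then
$$x_1=\frac{sj^2}{1+sj^2}\,b_1+\frac{s}{1+s}\,b_j .$$
As $j\to\infty$ we have $\rho_1/\delta\to1/(1+s)$, whereas $\|x_1-x^\dagger\|\ge s/(1+s)$ for all $j$.

## 5. Conclusions

Under (A.1) and (A.2), the regularization property of the range-relaxed nIT method follows from one estimate along a single run. The proof requires no noise-free comparison sequence, weak topology or extraction of subsequences. It also does not distinguish bounded from unbounded stopping indices.

The argument separates the roles of the two ends of the range (11). The upper end serves only to drive the residual down. The lower end prevents the last step from fitting the noise. In particular, the regularization property holds for Algorithm 1 of [1] as originally formulated, without the additional restriction (12).

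## Appendix

Here we recover the stability result [1, Theorem 4.8], which was not used above. Its hypothesis that $Y$ is locally uniformly smooth ensures that $J_r$ is single-valued and norm-to-norm continuous.

**Proposition A.1 (Stability).** *In the setting of Theorem 4.4, suppose that $J_r$ is single-valued and norm-to-norm continuous, that $Ax_0\ne y$, and that all runs satisfy (12) with the same $\eta_0,\eta_1$. Then $k(\delta_j)\to\infty$. Moreover, there is an infinite exact-data run $(x_k,\xi_k)_{k\ge0}$ satisfying (12) such that, along one subsequence of $(\delta_j)$,*
$$x_k^{\delta_j}\to x_k,\qquad\xi_k^{\delta_j}\to\xi_k,\qquad f(x_k^{\delta_j})\to f(x_k)\qquad\text{for every }k.$$

**Proof.** We abbreviate the superscript $\delta_j$ to $j$ and put $\beta:=\frac12\|Ax_0-y\|>0$. For large $j$, (12) gives
$$\rho_k^j-\delta_j\ge\eta_0^k\beta,\qquad 0\le k\le k(\delta_j).$$
At $k=k(\delta_j)$ the left-hand side is at most $(\tau-1)\delta_j$, so $k(\delta_j)\to\infty$.

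By (15)–(17), $\lambda_k^j(\rho_k^j)^{r-1}(\rho_k^j-\delta_j)\le g(x^\dagger)$, and hence $\lambda_k^j\le g(x^\dagger)(\eta_0^k\beta)^{-r}$. Pass to a diagonal subsequence along which $\lambda_k^j\to\lambda_k$ for every $k$. Let $(x_k,\xi_k)$ be generated by (9), (10) with data $y$ and multipliers $\lambda_k$.

We prove the three limits by induction on $k$, the case $k=0$ being trivial. If $\xi_{k-1}^j\to\xi_{k-1}$, then
$$\zeta^j:=\xi_{k-1}^j-\lambda_k^jA^*J_r(Ax_k-y^{\delta_j})\to\xi_k .$$
Being a subdifferential, $J_r$ is monotone, so $\langle\xi_k^j-\zeta^j,x_k^j-x_k\rangle\le0$. Together with $\xi_k^j\in\partial f(x_k^j)$, this gives
$$D_{\xi_k}f(x_k^j,x_k)\le\langle\xi_k^j-\xi_k,x_k^j-x_k\rangle\le\|\zeta^j-\xi_k\|\,\|x_k^j-x_k\|.\tag{19}$$

Fix $t>0$. If $\|x_k^j-x_k\|\ge t$, then (6) and the convexity of $D_{\xi_k}f(\cdot,x_k)$, which vanishes at $x_k$, show that the left-hand side of (19) is at least $\|x_k^j-x_k\|\,\varphi(t)/t$. This forces $\|\zeta^j-\xi_k\|\ge\varphi(t)/t$, which fails for large $j$. Hence $x_k^j\to x_k$.

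Now (19) gives $D_{\xi_k}f(x_k^j,x_k)\to0$, and thus $f(x_k^j)\to f(x_k)$. By (10) and the continuity of $J_r$, we also have $\xi_k^j\to\xi_k$, which completes the induction.

Finally, (12) passes to the limit. In particular, $\|Ax_k-y\|\ge\eta_0^k\|Ax_0-y\|>0$, so the exact-data run never stops. ∎
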